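# Aggressive Queue-Based Random Access on Broken Partite Graphs: Exact Stability Threshold and Power-Law Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggressive queue-based random-access rules are meant to shorten delays. Ghaderi, Borst and Whiting showed that they destabilize the six-node broken-diamond network at loads sufficiently close to capacity. We study what happens at lower loads, for a family of nearly complete partite graphs that includes the broken diamond and the five-link line with two-hop interference. Arrivals are Poisson, transmission times are exponential, and a node with $x$ packets releases the medium with probability $O(x^{-\gamma})$, $\gamma>1$. The two ends of each missing edge are assumed to have a common arrival rate, lower than the rates of their partners.

We obtain the exact stability condition in closed form. We also find a second explicit threshold, strictly inside the stability region, beyond which stationary queue lengths and delays have power-law tails. Every positive tail exponent occurs. Just below the critical load $\rho^*$, the mean delay is infinite, the departure processes are long-range dependent, and the typical backlog is $\exp(\Theta(1/(\rho^*-\rho)))$. The critical load is followed by an interval of null-recurrent loads. Stability with infinite mean delay, and null recurrence, persist on open sets of arrival vectors without the equal-rate assumption.

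## I. Introduction

In queue-based random access, each node of a wireless network uses carrier sensing and backlog information to decide when to seize and release the medium. Such schemes achieve the full capacity region when the access probabilities respond slowly enough to the queue lengths [2]–[4]. A slow response is costly: with logarithmic activity functions, delays can be exponential in $1/(1-\rho)$, where $\rho$ is the load [5]. This has motivated more aggressive rules. The extreme case is random capture [6], where a node keeps the medium until its queue is empty.

Ghaderi, Borst and Whiting [1] found that aggressive rules can lose throughput. They removed one edge from a complete tripartite graph and showed that the resulting *broken-diamond network* has random fluid limits. They deduced that it is transient above some unspecified load below 1. Later work obtained fluid and heavy-traffic limits for sufficiently small polynomial exponents [7], [8]. Two questions about the aggressive regime remained. Which loads can the network carry? And does it deliver short delays at those loads?

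We answer both questions for an infinite family of *broken partite graphs*, with release probabilities $O(x^{-\gamma})$, $\gamma>1$, and arrival rates satisfying condition (1) below. As an illustration, take the broken diamond with equal back-off rates and $\lambda_4=\lambda_5<\min\{\lambda_3,\lambda_6\}$. Put $\lambda_0=\max\{\lambda_1,\lambda_2\}$ and $\rho=\lambda_0+\lambda_3+\lambda_6$. The network is positive recurrent if and only if
$$\rho+\frac14\,\frac{\lambda_0\lambda_4}{1-\lambda_4}<1 .$$
Its stationary queue lengths have finite moments of all orders if and only if
$$\rho+\frac{\lambda_0\lambda_4}{1-\lambda_4}\le 1 .$$
Between these thresholds, queue lengths and delays have power-law tails, which we determine up to constant factors. The mean delay becomes infinite while the network is still stable. Near the stability threshold the backlog is exponential in the inverse distance to it, which is the behavior that aggressive rules were meant to avoid. Beyond the threshold the network is null recurrent on an interval of loads.

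We build on the description of the fluid paths in [1]. The classification by a moment exponent of random products follows ideas of Kesten [9] and of MacPhee, Menshikov, Petritis and Popov [10], [11]. The latter authors found thick regions of null recurrence, and criteria for moments of return times, in polling systems whose parameters are randomly resampled. Vatutin [12] obtained busy-period tails for related systems. In our model the parameters are fixed and the protocol itself supplies the randomness. Stability criteria for random fluid limits appear in [13]. Power-law delays caused by a different mechanism, retransmissions in ALOHA, appear in [14].

The proofs have two main ingredients. The first is an explicit martingale for the fluid limit. It does not involve the switching probabilities for which [1] found no simple expression, and it yields both thresholds. The second is a Lyapunov construction that transfers the moment exponent to the original process without loss.

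Section II presents the model, and Section III explains the thresholds informally. Section IV describes the fluid limit. Section V contains the main results, and Section VI treats perturbed arrival rates. The technical proofs are in the appendices.

## II. Model description

*Interference graph and traffic*

The nodes are divided into $K\ge2$ *blocks*, and nodes in different blocks always interfere. Each block is either *plain*, with no internal edges, or *broken*, consisting of a path
$$a-b'-b-a'.$$
At least one block is broken. We call $a,a'$ *outer nodes*, and all other nodes of the network *leaders*. The *sides* of a broken block are $\{a,b\}$ and $\{a',b'\}$. The plain blocks and the sides are the *components*. Adding the edges $aa'$ would give the complete partite graph on these components.

The broken diamond has the plain block $\{1,2\}$, with $(a,b)=(4,3)$ and $(a',b')=(5,6)$. In the five-link line, $i$ and $j$ interfere when $|i-j|\le2$. It has the plain block $\{3\}$, with $(a,b)=(1,4)$ and $(a',b')=(5,2)$.

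Packets arrive at node $i$ as a Poisson process of rate $\lambda_i>0$. They are sent in order of arrival, with independent unit-mean exponential transmission times. The load of block $k$ is $\rho_k=\max_{i\in k}\lambda_i$ if it is plain, and $\rho_k=\lambda_b+\lambda_{b'}$ if it is broken. We call $\lambda$ *admissible* if
$$\rho:=\sum_k\rho_k\le1,\qquad \lambda_a=\lambda_{a'}<\min\{\lambda_b,\lambda_{b'}\}\ \text{ in every broken block.}\tag{1}$$
An admissible vector lies in the interior of the capacity region exactly when $\rho<1$. We assume (1) except in Section VI.

*Random-access mechanism*

An inactive node $i$ with a nonempty queue and no active neighbor activates at rate $\nu_i>0$. When it completes a transmission with $x$ packets present, it releases the medium with probability $\psi_i(x)$ and otherwise continues. We assume
$$\psi_i(1)=1,\qquad \psi_i(x)=O(x^{-\gamma})\ \text{ for some }\gamma>1 .$$
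This includes random capture. Without loss of generality $\gamma\le2$.

*Network dynamics and notation*

The activity vector $U(t)$ and the queue lengths $X(t)$ form an irreducible Markov process $\xi(t)=(U(t),X(t))$. We write $|x|=\max_i|x_i|$.

The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. In the lemmas and propositions, constants are uniform over compact sets of admissible vectors and of exponents $s>0$.

## III. Qualitative discussion of the thresholds

For a broken block $k$, put
$$r_k=\frac{\lambda_a}{1-\lambda_a},\qquad 
\pi_k=\frac{\nu_a\nu_{a'}}{\nu_a+\nu_{a'}+\nu_b+\nu_{b'}}\left(\frac1{\nu_{a'}+\nu_b}+\frac1{\nu_a+\nu_{b'}}\right).$$
Equal back-off rates give $\pi_k=1/4$. For a plain block, put $r_k=\pi_k=0$. Define
$$\sigma=\sum_k\frac{\rho_k+\pi_kr_k}{1+\pi_kr_k},\qquad \bar\sigma=\sum_k\frac{\rho_k+r_k}{1+r_k}.\tag{2}$$
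Then $\rho<\sigma<\bar\sigma$.

The following explanation is informal. When a broken block gives up the medium, one outer queue is empty on the fluid scale. After a silence of length $t$, the shorter outer queue therefore holds $\lambda_at$ packets. When the block regains the medium, both outer nodes activate with probability $\pi_k$. They then transmit together for a time $r_kt$, during which no leader is served.

The fraction of time $\sigma_k$ used by the block should thus satisfy $\sigma_k=\rho_k+\pi_kr_k(1-\sigma_k)$. This gives the terms of $\sigma$. The quantity $\bar\sigma$ corresponds to the worst case, in which the outer nodes always win.

A *ray* is a family $\lambda=\rho\kappa$, $0<\rho\le1$, where $\kappa$ is admissible with load 1. Along a ray, $\sigma$ and $\bar\sigma$ have positive derivatives. They equal 1 at unique loads $\rho^*$ and $\bar\rho$, respectively, with
$$0<\bar\rho<\rho^*<1.$$
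For the five-link line with $\kappa=(0.3,\frac13,\frac13,\frac13,0.3)$ and equal back-off rates, $\bar\rho\approx0.892$ and $\rho^*\approx0.967$. With many broken blocks, equal back-off rates and nearly uniform traffic, $\bar\rho$ approaches $2/3$ and $\rho^*$ approaches $8/9$.

## IV. Fluid limits for broken partite networks

### A. Description of the fluid limit process

We describe the fluid limit by a discrete-time chain, observed whenever a component has just been emptied. Following [1], call $q\ge0$ *natural* if $q_a\le q_b$ and $q_{a'}\le q_{b'}$ in every broken block.

Each step is labeled by a *letter*, of one of two kinds.

* The letter $M$ serves component $M$. It takes time $T_M(q)=\max_{i\in M}q_i/(1-\lambda_i)$. The new vector $F_Mq$ is zero on $M$ and equals $q_i+\lambda_iT_M(q)$ elsewhere.
* For a side $M=\{a,b\}$, the *starred* letter $M^*$ first serves $a$ and $a'$ for a time $t=q_{a'}/(1-\lambda_{a'})$, and then serves $M$. Put $\tilde q_a=\tilde q_{a'}=0$ and $\tilde q_i=q_i+\lambda_it$ elsewhere. Then $F_{M^*}q=F_M\tilde q$, and the duration is $t+T_M(\tilde q)$.

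Setting $\tilde q_a=0$ is harmless for natural $q$, since $a$ empties before $b$. For a word $w$, we write $F_w$ for the composition of its maps.

A *mode* $\omega$ records the last component served and, for each broken block, the side served last. If the last component is $M$, the next letter is chosen as follows.

1. If $M$ is a side, the letter is the opposite side with probability $1-p_M$. The constant $p_M\in(0,1)$ is defined in Lemma 5 and is continuous in $\lambda$. If $M$ is plain, put $p_M=1$.
2. With probability $p_M$, a node outside the block of $M$ is drawn with probability proportional to its back-off rate. If it is a leader, the letter is its component.
3. If it is an outer node, say $a$, the letter is $\{a,b\}$ with probability $\nu_b/(\nu_b+\nu_{a'})$. Otherwise it is the starred letter of the side of this block that was not served last.

Thus an entry into block $k$ from outside is starred with probability $\pi_k$.

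This defines the *fluid chain* $(\omega_n,Z_n)$. Its vectors are nonzero, natural, and zero on the last component. Let $\mathbf 1_\omega$ be the vector equal to 0 on that component and 1 elsewhere. We use three properties.

**(F1)** The maps $F_w$ are monotone, subadditive and positively homogeneous. The law of the letters depends only on the initial mode. Every unstarred letter other than the last component has probability at least $c$.

**(F2)** One step takes time at most $C|q|$ and changes $|q|$ by a factor in $[c,C]$. Indeed, the largest coordinate is attained at a leader. Either it is not served, or its service makes the queues outside its component at least $c|q|$.

**(F3)** From any $(\omega,q)$, an unstarred word of bounded length leads to any prescribed mode $\omega'$ with a vector at least $c|q|\mathbf 1_{\omega'}$. To see this, first serve a largest queue, and then serve the components prescribed by $\omega'$. Each of these steps lasts at least $c|q|$.

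A word is *complete* if it is the concatenation of two words that each serve every component.

### B. Approximation of the original process

Put
$$\varepsilon=\frac{\gamma-1}{6\gamma},\qquad \Delta=R^{1-3\varepsilon}.$$
At scale $R$, an event holds *with high probability* (w.h.p.) if it fails with probability $O(R^{-\varepsilon})$.

A state $\xi$ with $|X|=R$ is *ready* if some leader is active and no outer queue exceeds that of the leader on its side by more than $R^{1-2\varepsilon}$. For such a state we use the following notation.

* $M$ is the component of the active leaders, and $\ell(\xi)$ is the largest queue of an active leader.
* $q(\xi)=F_MX$ is the predicted vector after $M$ has been emptied. It satisfies $|q(\xi)|\asymp R$.
* The *margin* $\mu(\xi)$ is the minimum of $\ell(\xi)$ and of $|X_a-X_{a'}|$ over the broken blocks not containing $M$.
* If $\mu(\xi)>0$, the mode $\omega(\xi)$ has last component $M$. In every other broken block, the side with the shorter outer queue counts as served last.

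If $\ell(\xi)\ge cR^{1-\varepsilon}$ and $R$ is large, then $q(\xi)$ is natural. A ready state is *regular* if $\mu(\xi)\ge R^{1-\varepsilon}$ and $R$ exceeds a fixed threshold ensuring this.

Start from a ready state at $\tau_0=0$. Let $\tau_j$ be the first time after $\tau_{j-1}$ at which a leader outside the current component activates. Let $w_j$ be its component. We star $w_j$ if the block has changed and both of its outer nodes have been active since $\tau_{j-1}$.

**Proposition 1.** *Fix $n$. Let $\xi(0)=\xi$ be ready, with $|X|=R$ and $\ell(\xi)\ge R^{1-\varepsilon}$. Write $w=w_1\cdots w_n$ and $\xi'=\xi(\tau_n)$. Let $P_\omega$ be the law of the first $n$ letters of the fluid chain started in mode $\omega$. The following hold, with constants depending on $n$.*

*(i) W.h.p., $\tau_n=O(R)$, $|X(t)|\asymp R$ on $[0,\tau_n]$, and $\xi'$ is ready, with*
$$\ell(\xi')\ge cR^{1-\varepsilon},\qquad q(\xi')=F_wq(\xi)+O(\Delta),$$
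*and with $\mu(\xi')\ge cR$ if $w$ is complete.*

*(ii) For every word $v$, $\mathbb P\{w=v\}\le\max_\omega P_\omega(v)+O(R^{-\varepsilon})$. The maximum is over modes with last component $M$.*

*(iii) If $\xi$ is regular, then $\mathbb P\{w=v\}=P_{\omega(\xi)}(v)+O(R^{-\varepsilon})$. Moreover, w.h.p., $\mu(\xi')\ge c\mu(\xi)$ and $\omega(\xi')$ is the mode reached from $\omega(\xi)$ by $w$.*

The proof is in Appendix A. The margin deals with a difficulty noted in [1]: when two outer queues are nearly equal, the fluid state does not determine which empties first. Part (ii) bounds the effect of such ties, and part (i) shows that a complete word removes them.

## V. Stability and delay results

### A. Growth of the fluid limit process

**Lemma 1.** *There are a convex Lipschitz function $\Lambda$ on $[0,\infty)$, with $\Lambda(0)=0$, and a number $\chi$, both continuous in $\lambda$, such that from every state $(\omega,q)$,*
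$$\mathbb E|Z_n|^s\asymp e^{n\Lambda(s)}|q|^s,\qquad \bigl|\mathbb E\log(|Z_n|/|q|)-n\chi\bigr|\le C.\tag{3}$$
*For each $s>0$ there is a function $h_s(\omega,q)\asymp|q|^s$, homogeneous of degree $s$ and Hölder of order $\min\{s,1\}$ on bounded sets, such that*
$$\mathbb E\,h_s(\omega_n,Z_n)=e^{n\Lambda(s)}h_s(\omega,q),\tag{4}$$
$$\mathbb E[h_s(\omega_n,Z_n);\,w_1\cdots w_n\text{ incomplete}]\le\eta_ne^{n\Lambda(s)}h_s(\omega,q),\tag{5}$$
*where $\eta_n\to0$. The bound (5) also holds for $s=0$, with $h_0=1$.*

*Proof.* Let $A_n(\omega,q)=\mathbb E|Z_n|^s$ and $\bar A_n=\max_\omega A_n(\omega,\mathbf 1_\omega)$. Then
$$c|q|^s\bar A_n\le A_n(\omega,q)\le|q|^s\bar A_n .$$
The upper bound is monotonicity. For the lower bound, follow the word in (F3) to the maximizing mode. By (F2), the extra steps cost only a bounded factor.

The Markov property gives $c\bar A_n\bar A_m\le\bar A_{n+m}\le\bar A_n\bar A_m$. By Fekete's lemma, $0\le\log\bar A_n-n\Lambda(s)\le C$ for some $\Lambda(s)$. Convexity, the Lipschitz bound and continuity pass to $\Lambda$ from $n^{-1}\log\bar A_n$.

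By (F1),
$$\bigl||F_wq|-|F_wq'|\bigr|\le|q-q'|\,|F_w\mathbf 1_\omega|.$$
Hence the functions $e^{-n\Lambda(s)}A_n$ are uniformly Hölder on bounded sets (use Minkowski's inequality if $s>1$). Any subsequential limit $h_s$ of their Cesàro averages has the stated bounds and satisfies (4).

Now multiply each transition probability by $e^{-\Lambda(s)}$ times the ratio of the new to the old value of $h_s$. This gives another Markov chain. In it, every unstarred letter other than the last component still has probability at least $c$. Its probability of an incomplete word tends to zero uniformly, which is (5).

Finally, fix a mode $\omega^0$. By repeated use of (F3), after a number $J$ of steps with bounded mean the chain is in mode $\omega^0$, with
$$c|Z_J|\mathbf 1_{\omega^0}\le Z_J\le|Z_J|\mathbf 1_{\omega^0}.$$
By monotonicity and (F2), $\mathbb E\log(|Z_n|/|q|)$ differs by at most $C$ from its value for the initial state $(\omega^0,\mathbf 1_{\omega^0})$. That value is therefore additive in $n$ up to a bounded error. This gives $\chi$, the second part of (3), and continuity. ∎

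Define the *moment exponent*
$$\theta=\sup\{s>0:\Lambda(s)<0\},\qquad \sup\emptyset=0 .$$
If $0<\theta<\infty$, convexity shows that $\Lambda$ is negative on $(0,\theta)$ and positive on $(\theta,\infty)$. It follows that $\theta$ is continuous in $\lambda$ wherever $\theta\in(0,\infty]$.

Also, $\theta>0$ if and only if $\chi<0$. One direction is Jensen's inequality. The other follows by taking $n$ large and then $s$ small in
$$\mathbb E(|Z_n|/|q|)^s=1+s\,\mathbb E\log(|Z_n|/|q|)+O_n(s^2).\tag{6}$$

**Proposition 2.**

*(i) $\Lambda(1)$ has the sign of $\sigma-1$, and $|\Lambda(1)|\asymp|\sigma-1|$. In particular, $\theta>1$ if and only if $\sigma<1$.*

*(ii) $\theta=\infty$ if and only if $\bar\sigma\le1$.*

*(iii) If $\sigma=1$, then $\Lambda(1/2)<0$ and $\theta=1$.*

*(iv) If $\rho=1$, then $\chi>0$.*

*Proof.* By (3) we may choose the initial state. Take $q_i=\lambda_i$ outside the last component. Two properties then hold at every step:

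* within each plain block, the queues are proportional to the arrival rates;
* within each broken block, the outer queue of the side served last is no longer than the other outer queue.

For a plain block put $L_k=\max_{i\in k}q_i$ and $m_k=0$. For a broken block put
$$L_k=q_b+q_{b'},\qquad m_k=\frac{\min\{q_a,q_{a'}\}}{1-\lambda_a}.$$
For $u\in[0,1]^K$, define
$$V_u=\sum_k\frac{L_k+u_km_k}{1+u_kr_k}\asymp|q|,\qquad \sigma_u=\sum_k\frac{\rho_k+u_kr_k}{1+u_kr_k}.$$

Consider a step of duration $T$ in block $j$. Let $I=1$ if it is starred and $I=0$ otherwise. For $k\ne j$, the quantities $L_k$ and $m_k$ increase by $\rho_kT$ and $r_kT$. In block $j$, the quantity $m_j$ drops to zero and $L_j$ changes by $(\rho_j-1)T+Im_j$. Summing gives
$$V_u(q')-V_u(q)=(\sigma_u-1)T+\frac{(I-u_j)\,m_j}{1+u_jr_j}.\tag{7}$$

(i) Take $u=\pi$. The last term of (7) has mean zero. Indeed, $m_j=0$ if the block does not change, and otherwise $I=1$ with conditional probability $\pi_j$. The largest queue is served with probability at least $c$, so $\mathbb ET\asymp|q|$. Iterating and using (3) proves (i).

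(ii) Take $u=(1,\dots,1)$. If $\bar\sigma\le1$, then $V_u$ never increases and $|Z_n|$ is bounded. Hence $\Lambda(s)\le\Lambda(1)<0$ for $s\ge1$.

If $\bar\sigma>1$, visit the blocks cyclically. In each broken block use the starred letter, followed by the opposite side. The last term of (7) then vanishes. Each cycle serves every component, so it multiplies $V_u$ by at least $1+c(\bar\sigma-1)$. Each cycle has probability at least $c$. Thus $\Lambda(s)>0$ for large $s$.

(iii), (iv) Fix a broken block $j$. With probability at least $c$, one of the next three steps is a starred entry into $j$ with $m_j\ge c|q|$. To arrange this, serve a largest queue, then serve another block if that queue was in $j$, and then enter $j$.

If $\sigma=1$, then $V_\pi$ is a martingale with bounded relative increments. With probability at least $c$, it makes a relative jump of at least $c$ in any three steps. Strict concavity of the square root gives $\Lambda(1/2)<0$.

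If $\rho=1$, then $V_0$ never decreases and makes such jumps upward. Hence $\chi>0$. ∎

### B. The original stochastic process

We now state the main results. Both concern the model of Section II with admissible arrival rates.

**Theorem 1.**

*(i) The network is positive recurrent if and only if $\sigma<1$.*

*(ii) It is null recurrent if $\sigma\ge1$ and $\chi<0$. It is transient if $\chi>0$.*

*(iii) On every ray there is $\delta>0$ such that the network is null recurrent for $\rho\in[\rho^*,\rho^*+\delta]$ and transient for $\rho\in[1-\delta,1]$.*

**Theorem 2.** *Let $\sigma<1$ and consider the stationary network. Let $W_i$ be the delay of a packet at node $i$, and $D_i(t)$ the number of departures from node $i$ in $[0,t]$.*

*(i) If $\bar\sigma\le1$, all moments of $|X|$ are finite.*

*(ii) If $\bar\sigma>1$, then $1<\theta<\infty$, and for every node $i$ and all $y\ge1$,*
$$\mathbb P\{X_i\ge y\}\asymp\mathbb P\{W_i\ge y\}\asymp y^{-(\theta-1)}.$$

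*(iii) If $1<\theta<2$, every node has infinite mean delay, and $\operatorname{Var}D_i(t)\asymp t^{3-\theta}$ for $t\ge1$.*

*(iv) On every ray, $\theta-1$ takes every value in $(0,\infty)$ as $\rho$ ranges over $(\bar\rho,\rho^*)$. As $\rho\uparrow\rho^*$, we have $\theta-1\asymp\rho^*-\rho$, and $Y=(\rho^*-\rho)\log(1+|X|)$ satisfies*
$$\limsup_{\rho\uparrow\rho^*}\mathbb P\{Y\le u\}\le Cu,\qquad \limsup_{\rho\uparrow\rho^*}\mathbb P\{Y\ge u\}\le Ce^{-cu}\qquad(u>0).$$

The link with the fluid chain is the following pair of drift inequalities, proved in Appendix B. For a regular state with $|X|=R$, write
$$H_s(\xi)=h_s(\omega(\xi),q(\xi)),\qquad \zeta(\xi)=\bigl(R^{1-\varepsilon}/\mu(\xi)\bigr)^\alpha\le1 .$$
Put $\Phi_s=H_s(1-\zeta)$ on regular states and $\Phi_s=0$ elsewhere.

**Proposition 3.** *Let $s$ range over a compact subset of $(0,\infty)$. There are positive constants $n,\alpha,\varepsilon',\Gamma,R_0$ and functions $\Psi_s(\xi)\asymp|X|^s$ with the following property. For every initial state $\xi$ with $|X|=R\ge R_0$ there is a stopping time $\tau$, independent of $s$, such that*
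$$\tau\le\Gamma R,\qquad R/\Gamma\le|X(t)|\le\Gamma R\quad(t\le\tau).$$
*Either $\tau\ge1$ or $[0,\tau]$ contains a transition. If $\Lambda(s)\le0$, then*
$$\mathbb E\,\Psi_s(\xi(\tau))\le\max\{e^{n\Lambda(s)},\tfrac12\}\,\Psi_s(\xi)+CR^{s-\varepsilon'}.\tag{8}$$
*If $\xi$ is regular, then*
$$\mathbb E\,\Phi_s(\xi(\tau))\ge e^{n\Lambda(s)}H_s(\xi)\bigl(1-\tfrac12\zeta(\xi)\bigr)-CR^{s-\varepsilon'}.\tag{9}$$

*Proof of Theorem 1.* Take $R_0>\Gamma$ to be an integer, enlarged as needed below. Sample the process using these stopping times when $|X|\ge R_0$, and at the next transition otherwise. The sampling times tend to infinity, and no visit to the empty state is missed.

A *cycle* runs from one entrance into the empty state to the next. An *excursion* starts when the sampled size rises to $R_0$ and ends at the first sample below $R_0$. Let $G(y)$ be the expected time per cycle during which $y\le|X|<2y$.

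*Step 1: $\Lambda(s)<0$.* By (8), $\Psi_s$ contracts in mean by a fixed factor above $R_0$. Let $R_j$ be the sampled sizes, and $J$ the first index with $R_j<R_0$. From any state of size $R$,
$$\mathbb E\sum_{j<J}R_j^s\le CR^s .\tag{10}$$
So $J$ is finite and the process is recurrent.

After each excursion, the network empties before the next one with probability at least $c$. Thus the number of excursions per cycle, and the time spent outside them, have bounded means.

If $s\ge1$, then (10) shows that the integral of $|X|^{s-1}$ over a cycle has finite mean. In particular, $\sigma<1$ implies positive recurrence.

*Step 2: $0<\theta<\infty$.* We show that
$$G(y)\asymp y^{1-\theta},\qquad y=1,2,4,\dots\tag{11}$$
Apply Proposition 3 on an interval containing $[\theta/2,\theta]$, and put $s=\theta-\frac12\min\{\theta,\varepsilon'\}$. The drift of $\Psi_s$ is at most $-cR^s$, which dominates $CR^{\theta-\varepsilon'}$ for large $R$. By (8) and (9), until time $J$,

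* $\Psi_\theta+\Psi_s$ is a supermartingale;
* $\Phi_\theta-\Psi_s$ is a submartingale.

The supermartingale shows that the samples of an excursion reach size $y$ with probability at most $Cy^{-\theta}$.

A sampling interval that contributes to $G(y)$ starts at a size in $[y/\Gamma,2\Gamma y]$ and lasts $O(y)$. Apply (10) at the first sample of size at least $y/\Gamma$. The expected number of contributing intervals from then on is bounded. This proves the upper bound in (11).

For the lower bound, fix a regular state $\xi^*$ with $\zeta\le1/2$. Take it so large that $\Phi_\theta-\Psi_s$ exceeds its maximum on $\{|X|<R_0\}$ by at least 1. A cycle visits $\xi^*$ with probability at least $c$.

Start sampling at $\xi^*$, and stop at the first size outside $[R_0,y)$. The stopped size is at most $\Gamma y$. Optional stopping gives $\mathbb E[\Phi_\theta;\,|X|\ge y]\ge1$. Hence
$$\mathbb P\{\text{a cycle visits a regular state with }y\le|X|\le\Gamma y\}\ge cy^{-\theta}\tag{12}$$
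for large $y$. After first hitting $\lfloor3y/2\rfloor$, the size remains in $[y,2y)$ for an expected time at least $cy$, since the jump rates are bounded. This proves (11).

The constants in (11) are uniform on compact sets of arrival vectors on which $0<\theta<\infty$. This is because $\theta$ and $\Lambda$ are continuous there.

*Step 3: $\sigma>1$.* Now $\Lambda(1)>0$. By (9), $\Phi_1$ has drift at least $cR$ in large regular states. Start from a fixed, sufficiently large regular state with $\zeta\le1/2$. Stop when the sample is irregular or its size leaves $[R_0,y)$.

The positive drift makes this stopping index finite. Optional stopping shows that size $y$ is reached with probability at least $c/y$. Thus $G(2^j)\ge c$ for all $j$, and the mean cycle length is infinite.

If $\sigma=1$, then $\theta=1$, and (11) gives the same conclusion. This proves (i). With Step 1, it also proves the null-recurrence claim in (ii).

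*Step 4: $\chi>0$.* Choose $n$ so large that $\eta_n\le1/4$ and $\mathbb E\log(|Z_n|/|q|)\ge1$ from every state. Choose $\alpha$ as in Appendix B. By (6), there is $s\in(0,\varepsilon\alpha)$ with
$$\mathbb E|Z_n|^{-s}\le(1-c)|q|^{-s}.$$
Let $f=\min\{1,|q(\xi)|^{-s}+\zeta(\xi)\}$ on regular states and $f=1$ elsewhere. Proposition 1, (5), and the bounds (13) on $\zeta$ give, for regular $\xi$,
$$\mathbb Ef(\xi(\tau))\le(1-c)|q(\xi)|^{-s}+\tfrac12\zeta(\xi)+O(R^{-\varepsilon\alpha}).$$
So $f$ is a supermartingale until the sample is irregular or smaller than $R_0$. On those states $f$ is bounded away from zero. Starting from a state with sufficiently small $f$, the samples avoid them forever with positive probability. The process is therefore transient.

Part (iii) follows from Proposition 2(iii), (iv) and continuity. ∎

*Proof of Theorem 2.* Part (i) follows from Step 1 and Proposition 2(ii).

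(ii) The upper bound for $X_i$ follows by summing (11).

For the lower bounds, start from a regular state of size $R$. With probability at least $c$, the next letters serve the largest queue of $q(\xi)$ and then, if needed, a component not containing $i$. By Proposition 1 and Lemma 5, node $i$ is then inactive for a time at least $cR$.

Together with (12), this shows that the following event has probability at least $cy^{-\theta}$. The cycle contains an interval of length $2y$ in which node $i$ is inactive, and at least $\lambda_iy/2$ packets reach it during the first half. The renewal-reward theorem now gives
$$\min\bigl\{\mathbb P\{X_i\ge\lambda_iy/2\},\ \mathbb P\{W_i\ge y\},\ \mathbb P\{D_i(y)=0\}\bigr\}\ge cy^{1-\theta}.$$

For the upper bound on delay, count the packets at node $i$ at time 0 whose ages lie in $(y,2y]$. Their mean number is at least $\lambda_iy\,\mathbb P\{W_i>2y\}$. If there is such a packet, all arrivals during $[-y,0]$ are still present. Poisson tail bounds show that the mean number is at most
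$$2\lambda_iy\,\mathbb P\{X_i\ge\lambda_iy/2\}+O(e^{-cy}).$$
This proves (ii).

(iii) The mean delay is infinite by (ii). Since $\mathbb ED_i(t)=\lambda_it$,
$$\operatorname{Var}D_i(t)\ge(\lambda_it)^2\,\mathbb P\{D_i(t)=0\}\ge ct^{3-\theta}.$$
Conversely, $D_i(t)$ differs from the number of arrivals by $X_i(t)-X_i(0)$. In absolute value, this difference is at most $X_i(0)+X_i(t)$, and also at most a Poisson variable of mean $2t$. By (ii), its second moment is $O(t^{3-\theta})$.

(iv) The exponent $\theta$ is continuous on $[\bar\rho,\rho^*]$, with values $\infty$ and 1 at the endpoints. This gives the first claim.

Near $\rho^*$, convexity bounds the slope of $\Lambda$ on $[1,\theta]$ from below by $2(\Lambda(1)-\Lambda(1/2))\ge c$. The slope is also at most $C$. Hence
$$\theta-1\asymp-\Lambda(1)\asymp1-\sigma\asymp\rho^*-\rho .$$
The constants in (11) are uniform near $\rho^*$, so the mean cycle length is of order $1/(\theta-1)$. Consequently
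$$\mathbb P\{|X|<2^j\}\le C(j+1)(\theta-1),\qquad \mathbb P\{|X|\ge2^j\}\le C2^{-j(\theta-1)}.$$
These give the two stated bounds. ∎

## VI. Concluding remarks and extensions

Neither threshold in (2) depends on the release functions, and $\bar\sigma$ does not depend on the back-off rates either. Slowing the outer nodes makes $\pi_k$ small and moves $\rho^*$ arbitrarily close to 1. It does not postpone the onset of power-law delays.

### A. Unequal arrival rates at the outer nodes

The closed forms use $\lambda_a=\lambda_{a'}$. The qualitative behavior survives small perturbations of this equality.

**Theorem 3.** *Let $\lambda$ be admissible, with $0<s<\theta<s'<\infty$. For every arrival vector $\lambda'$ sufficiently close to $\lambda$, admissible or not, the network is recurrent and*
$$cy^{1-s'}\le G(y)\le Cy^{1-s},\qquad y=1,2,4,\dots$$
*In particular, every broken partite network is null recurrent on a nonempty open set of arrival vectors. It is positive recurrent with infinite mean total backlog, and hence infinite mean packet delay, on another such set.*

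*Proof.* Lemmas 2–5 use $\lambda_a=\lambda_{a'}$ only through strict inequalities, which persist near $\lambda$. The proof of Proposition 1 also uses it to keep $X_a-X_{a'}$ nearly constant while a block is silent. Under $\lambda'$, this difference changes by $O(\Delta+|\lambda'-\lambda|R)$.

Fix $n$ and a constant $\delta_1>0$. The same proof then gives Proposition 1 for states with $\ell\ge\delta_1R$, or $\mu\ge\delta_1R$ in part (iii). The comparison is with the fluid chain of $\lambda$. The errors are $o(R)$ in queue lengths and $o(1)$ in probabilities, as $R\to\infty$ and $\lambda'\to\lambda$.

Apply the restart procedure of Appendix B from every large state. By (3), it gives
$$\mathbb E|X(\tau)|^s\le C\bigl(\delta^s+\delta+e^{n\Lambda(s)}+o(1)\bigr)R^s\le\tfrac12R^s$$
for suitable $\delta$ and $n$. Hence (10) holds, which gives recurrence and $G(y)\le Cy^{1-s}$.

For the lower bound, fix $n_2$ such that a word of length $n_2$ is complete with probability at least $c$. Such a word leads to a state with $\mu\ge\delta_0|X|$, where $\delta_0>0$ does not depend on the initial margin. Call these states *good*. From a large good state, take $n_1+n_2$ steps. By (3),
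$$\mathbb E\bigl[|X(\tau)|^{s'};\ \xi(\tau)\text{ good}\bigr]\ge ce^{n_1\Lambda(s')}R^{s'}\ge2R^{s'}$$
for large fixed $n_1$. Optional stopping, as in Step 3, gives $G(y)\ge cy^{1-s'}$.

Finally, choose $\lambda$ with $0<\theta<1$ or $1<\theta<2$, and take $s,s'$ in the same interval. Such vectors exist on either side of $\rho^*$. ∎

### B. Open questions

We have not classified the case $\chi=0$, or shown that $\chi$ changes sign only once along a ray. We have also not determined the exact stability threshold for unequal outer rates. Release probabilities with $\gamma\le1$ are outside our analysis, because nodes then release the medium with long queues.

## Appendix A. Fluid limit proofs

Throughout, time horizons are $O(R)$, and a queue is *long* if it holds at least $cR^{1-\varepsilon}$ packets. The sawtooth and dominance properties, the bound on early releases, and the form of $p_M$ are quantitative versions of observations in [1].

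### A.I. Sample-path estimates

**Lemma 2.** *From any initial state, the following hold w.h.p. for all $s\le t$ within the horizon.*

*(a) $X_i(t)-X_i(s)=\lambda_i(t-s)-\int_s^tU_i+O(\Delta)$.*

*(b) No node releases the medium with more than $\Delta$ packets.*

*(c) Each node spends a total time at most $\Delta$ inactive, with more than $2\Delta$ packets and no active neighbor.*

*(d) If $i$ has no active neighbor during $[s,t]$, then $X_i(t)=(X_i(s)-(1-\lambda_i)(t-s))^++O(\Delta)$.*

*(e) For each side $\{a,b\}$,*
$$X_a(t)-X_b(t)\le\bigl(X_a(0)-X_b(0)-(\lambda_b-\lambda_a)t\bigr)^++O(\Delta).$$

*The same holds for a block or a node run in isolation.*

*Proof.* Part (a) is Poisson concentration, since $\Delta\ge R^{3/4}$. The expected number of releases in (b) is $O(R\Delta^{-\gamma})=O(R^{-(\gamma-1)/2})$.

By (b), successive activations above level $2\Delta$ are separated by at least $\Delta$ transmissions. There are thus $O(R/\Delta)=o(\Delta)$ of them. A back-off clock running for a time $\Delta$ rings at least $c\Delta$ times w.h.p. This proves (c).

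For (d) and (e), apply (a) and (c) from the last time at which $X_i$, respectively $X_a$, was at most $2\Delta$. If there is no such time, use the start of the interval. For (e), note that $a$ has no active neighbor whenever $b$ is active. ∎

A node is *free* if it is run without neighbors.

**Lemma 3.** *(a) Consider finitely many independent free nodes with initial queues at most $y$. At time $Cy+t$, their law is within $Ce^{-ct}$ of stationarity in total variation. A Poisson clock of fixed rate, running only while all of them are inactive, rings by that time with probability at least $1-Ce^{-ct}$.*

*(b) Let a free node be active with $x$ packets. Let $S$ be its first release time and $Y$ the queue left behind. Then $\mathbb P\{Y\ge y\}\le Cy^{1-\gamma}$, and the law of $Y$ is within $Cx^{1-\gamma}$ of a limit law. For $h\ge1$,*
$$\sup_t\mathbb P\{|S-t|\le h\}\le Chx^{-1/2}+Cx^{1-\gamma}.$$

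*Proof.* (a) Put $f_i=z^{X_i}(2-U_i)$. For $X_i=x\ge1$, its drift is
$$z^x\bigl[2\lambda_i(z-1)-\nu_i\bigr]\quad\text{or}\quad z^x\bigl[(z-1)(\lambda_i-1/z)+\psi_i(x)/z\bigr],$$
according as the node is inactive or active. For $z>1$ close to 1, the drift of $f=\sum_if_i$ is therefore at most $-cf+C$.

Thus the hitting time of the all-empty state has an exponential moment at most $Cf$, and $f$ has finite stationary mean. This proves the claim about the clock. Applying it to two independent copies, one of them stationary, gives the required coupling.

(b) Until time $S$, the queue is an M/M/1 queue. The expected number of departures from any given level is at most $1/(1-\lambda_i)$. Summing $\psi_i$ over levels above $y$ gives the tail bound.

The queue visits every level on its way down. So for $x'\ge x$, the laws of $Y$ from $x'$ and $x$ differ by at most $Cx^{1-\gamma}$.

Finally, outside an event of probability $Cx^{1-\gamma}$, the time $S$ is a sum of $\lfloor x/2\rfloor$ independent busy periods and an independent remainder. The Berry–Esseen theorem gives the last bound. ∎

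### A.II. Short queues cannot keep the medium

**Lemma 4.** *If $|X(0)|\ge y\ge1$, the expected time until some node with at least $y$ packets is active is at most $Cy$.*

*Proof.* Call this time $\tau$. Divide time into idle periods, when no node is active, and *visits*, each of which involves a single block.

A node with at least $y$ packets keeps them until $\tau$, and ends each idle period with probability at least $c$. So the total idle time and the number of visits before $\tau$ have bounded means. It suffices to bound the mean length $S$ of one visit, cut at $\tau$, by $Cy$.

Suppose first that the block contains a node $v$ with at least $y$ packets. Before $S$, the expected time during which $v$ has no active neighbor is at most $1/\nu_v$. Each neighbor $i$ in the block sends at most $y$ packets plus its new arrivals. Its expected active time is thus at most $y+\lambda_i\mathbb ES$.

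There are at most two such neighbors, and by (1) their rates sum to at most $\rho_k<1$. Truncating $S$ if necessary, we obtain
$$\mathbb ES\le1/\nu_v+2y+\rho_k\mathbb ES,$$
and so $\mathbb ES\le Cy$.

Suppose next that all queues in the block are below $y$. For a plain block, use Lemma 3(a). For a broken block, we show that it empties in isolation in mean time $O(y)$.

Consider any fluid limit $Q$ of the isolated block, with $|Q(0)|\le1$ and service rates $u_i$. For uniformity, allow the arrival rates to converge along the sequence. Lemma 2 gives the following almost everywhere:

* $\dot Q_i=\lambda_i-u_i$, so $u_i=\lambda_i$ when $Q_i=0$;
* on an interval where $Q_i>0$, the rate $u_i$ is nondecreasing with values in $\{0,1\}$, and $u_i+\sum_{j\sim i}u_j\ge1$;
* $Q$ is natural after a bounded time $T_0$.

Let $t>T_0$ and $Q_b(t)>0$, and suppose that neither $u_b$ nor $u_{b'}$ equals 1. Then $u_b=0$ and $u_{b'}\le\lambda_{b'}$, so $u_{a'}\ge1-\lambda_{b'}>\lambda_{a'}$. Hence $Q_{a'}>0$ and $u_{a'}=1$. It follows that $Q_{b'}>0$, $u_{b'}=0$ and $u_a=1$. By symmetry, whenever $Q_b+Q_{b'}>0$, either a leader is served at full rate or $u_a=u_{a'}=1$.

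Suppose the latter holds at $t$. Let $t_1\ge T_0$ be minimal such that both outer queues are positive on $(t_1,t]$. Both leader queues are positive there too. Monotonicity of their rates gives $u_b=u_{b'}=0$, and hence $u_a=u_{a'}=1$, throughout this interval. Both outer queues are therefore positive at $t_1$, which forces $t_1=T_0$. Thus $t$ is bounded.

After a bounded time, then, $Q_b+Q_{b'}$ decreases at rate $1-\rho_k$ until $Q=0$. As in [15], uniform integrability gives a constant $T$ with $\mathbb E|X(T|x|)|\le|x|/2$ for all large initial vectors $x$. Iterating, a bounded set is reached in mean time $O(|x|)$. From that set the empty state is reached in bounded mean time. ∎

### A.III. Single periods

**Lemma 5.** *Suppose $|X(0)|=O(R)$, and no outer queue exceeds that of its leader by more than $O(R^{1-2\varepsilon})$. Write $X=X(0)$.*

*(a) Suppose a leader in $M$ is active with a long queue. Let $\tau$ be the first activation outside $M$. W.h.p.,*
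$$\tau=T_M(X)+O(\Delta),\qquad X(\tau)=F_MX+O(\Delta).$$
*Up to an error $O(R^{-\varepsilon})$, the activating node lies in another block with probability $p_M$, and is then drawn in proportion to its back-off rate. For a side, $p_M\in[c,1-c]$ does not depend on the initial state and is continuous in $\lambda$.*

*(b) Suppose an outer node $a$ is active with a long queue, and $b$ is inactive. The following hold w.h.p.*

1. *If $X_{a'}\le X_a/2$, the next leader to activate is $b$, after a time $O(X_{a'}+\Delta)$.*
2. *If $a'$ is inactive with a long queue, one of $b,a'$ activates within time $\Delta$. It is $b$ with probability $\nu_b/(\nu_b+\nu_{a'})+O(R^{-\varepsilon})$.*
3. *If $a'$ is active with a long queue, and releases before $a$, the next leader to activate is $b$, at time $X_{a'}/(1-\lambda_{a'})+O(\Delta)$. The symmetric statement holds if $a$ releases first.*

*Proof.* (a) Until $\tau$, the nodes of $M$ evolve as independent free nodes. The node attaining $T_M(X)$ is active within time $\Delta$, and remains so until $T_M(X)-O(\Delta)$, by Lemma 2. The initial leader holds the medium in the meantime.

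At time $T_M(X)$ the free nodes have $O(\Delta)$ packets, and all nodes outside $M$ are nonempty. Lemma 3(a) gives the upper bound on $\tau$, and Lemma 2 gives $X(\tau)$.

All nodes in other blocks are blocked at exactly the same times. The winner among them is therefore drawn in proportion to the back-off rates.

Let $M=\{a,b\}$. No outside node can activate before the first release of $b$. Since $\lambda_a<\lambda_b$, node $a$ reaches size $O(\Delta)$ at least $cR^{1-\varepsilon}$ time units before this release. By independence and Lemma 3, the joint state at the release is within $O(R^{-\varepsilon})$ of a product law. Under this law, $a$ is stationary and the queue of $b$ has the limit law of $Y$.

Define $p_M$ as the probability, starting from this law with all other queues nonempty, that the first activation outside $M$ occurs in another block. Node $a$ is initially inactive with probability $1-\lambda_a$. In that case any given outside node makes the next transition with probability at least $c$. Hence $p_M\in[c,1-c]$.

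By Lemma 3, $p_M$ is a locally uniform limit of finite-time probabilities from bounded initial states. It is therefore continuous in $\lambda$.

(b) While $a$ is active, only $b$ and $a'$ can activate. In case 1, node $a'$ is free until $b$ activates. By Lemmas 2(d) and 3(a), this happens by time $X_{a'}/(1-\lambda_{a'})+O(\Delta)$, before $a$ releases. Case 2 is a race between two exponential clocks.

In case 3, couple $a$ and $a'$ with independent free nodes. By Lemma 3(b), w.h.p. their first release times differ by more than $R^{1/4}$, and each leaves at most $R^{1/5}$ packets behind. If $a'$ releases first, Lemma 3(a) shows that $b$ activates within a further time $O(R^{1/5})$, while $a$ is still active. Lemma 2 gives the stated time. ∎

### A.IV. Proof of Proposition 1

Apply Lemma 5(a) to the current component. When its period ends, all queues outside it are long. If the activating node is a leader, this moment is $\tau_1$. If it is the other outer node of the same block, case 1 of Lemma 5(b) applies. If it is an outer node of a new block, case 2 applies, possibly followed by case 3.

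In each case, w.h.p.,
$$q(\xi(\tau_1))=F_{w_1}q(\xi)+O(\Delta).$$
The new leader's queue is at least $c$ times the length of the preceding period. By Lemma 2(e), the new state is ready. The argument for (F2) gives $|X(t)|\asymp R$ throughout. We repeat this $n$ times, using the strong Markov property.

When the period of a side $\{a,b\}$ ends, $X_{a'}-X_a$ is at least $c$ times its length. While the block is silent, this difference changes by $O(\Delta)$, because $\lambda_a=\lambda_{a'}$.

If the initial state is regular, all outer differences that enter the margin therefore remain at least $c\mu(\xi)\gg\Delta$, with the signs prescribed by the mode. Case 3 of Lemma 5(b) then selects the side prescribed by the fluid chain. This proves (iii).

In general, the only undetermined choice is the side selected by a starred entry into a block that has not yet been served. For a given word, bound the probabilities of these choices by 1, and choose the initial mode to agree with them. This proves (ii).

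Finally, the first part of a complete word serves a leader with at least $cR$ packets. All later periods then last at least $cR$. The second part serves every broken block, leaving each outer difference at least $cR$. This completes (i). ∎

## Appendix B. Proof of Proposition 3

The definitions of $H_s$ and $\zeta$ make sense for every ready state with positive margin and natural $q(\xi)$. Choose $C_0$ with $|X|^s\le C_0H_s$ on these states. For a constant $B\ge1$, define
$$\Psi_s=\begin{cases}H_s(1+C_0B\zeta)&\text{on regular states},\\ B|X|^s&\text{elsewhere}.\end{cases}$$
Always $\Psi_s\le CB|X|^s$. A large state at which $H_s$ is defined is irregular only if $\zeta>1$. So at every such state, regular or not,
$$\Psi_s\le H_s(1+C_0B\zeta),\qquad \Phi_s\ge H_s(1-\zeta).$$

We choose $B$ first, then $n$ and an auxiliary $\delta$, then $\alpha$, and finally $\Gamma$ and $R_0$. The stopping times below are cut off at time $\Gamma R$, or on reaching the last integer level at either end of $[R/\Gamma,\Gamma R]$. For large $\Gamma$, this has no effect w.h.p. All exceptional events therefore contribute $O(R^{s-\varepsilon})$ to the expectations.

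*Irregular states: the restart procedure.* Proceed in three stages.

1. Run for a time $T_0R$, where $T_0$ is so large that Lemma 2(e) then bounds every outer queue by that of its leader plus $O(\Delta)$. Stop at once if $|X|$ falls below $\delta R$.
2. Wait until a node with at least $\delta R$ packets is active. Stop if this takes longer than $R$, which by Lemma 4 has probability at most $C\delta$. If the node is outer, wait until a leader is active, using Lemma 5(b).
3. W.h.p. the state is now ready, with $\ell\ge c\delta R$. Run the $n$ steps of Proposition 1.

During the first two stages, $|X|\le CR$ w.h.p., with $C$ independent of $\delta$. Early stops thus contribute at most $CB(\delta^s+\delta)R^s$ to $\mathbb E\Psi_s$.

Suppose $\Lambda(s)\le0$. After a complete word the state is regular and $\zeta=o(1)$. By Proposition 1(ii) and (4), complete words contribute at most $(C+o(1))R^s$. By (5), incomplete words contribute at most $(CB\eta_n+o(1))R^s$. Hence
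$$\mathbb E\,\Psi_s(\xi(\tau))\le C_1\bigl[1+B(\delta^s+\delta+\eta_n)+o(1)\bigr]R^s,$$
where $C_1\ge1$ does not depend on $B,n,\delta,\alpha$.

Take $B=8C_1$. Then choose $\delta$ and $n$ such that $B(\delta^s+\delta+\eta_n)\le1$ throughout the range of $s$. For large $R$, the right-hand side is at most $\frac12BR^s$. This proves (8) for irregular states.

*Regular states.* Take $\tau=\tau_n$, and use primes for values at $\xi(\tau)$. Let $\mathcal E$ be the high-probability event in Proposition 1. On $\mathcal E$ we have $\zeta'\le C_n^\alpha\zeta$, where $C_n$ does not depend on $\alpha$. Choose $\alpha\in(0,1]$ with $C_n^\alpha\le2$. Then, on $\mathcal E$,
$$\zeta'\le2\zeta,\qquad\text{and}\qquad \zeta'=O(R^{-\varepsilon\alpha})\ \text{ if the word is complete.}\tag{13}$$

Proposition 1(iii), the Hölder continuity of $h_s$ and (4) give, for some $\varepsilon'>0$,
$$\mathbb E[H_s';\mathcal E]=e^{n\Lambda(s)}H_s+O(R^{s-\varepsilon'}).$$
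Since $\eta_n\le1/4$, the bounds (5) and (13) also give
$$\mathbb E[H_s'\zeta';\mathcal E]\le\tfrac12e^{n\Lambda(s)}H_s\zeta+O(R^{s-\varepsilon'}).$$
Adding $C_0B$ times the second estimate to the first proves (8). Subtracting the second from the first proves (9). ∎
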